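# Convex Constraint Sets on Which the Feasibility Governor Converges for Every Linear Plant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Feasibility Governor (FG) is known to bring the reference of a linear predictive controller to its target in finite time when the constraints are polyhedral. This paper asks which other convex constraint sets give the same guarantee, keeping the standard LQR terminal cost and maximal admissible terminal set. Let the constraint set be compact and convex, with the origin in its interior. For any fixed horizon, the time to reach the target is bounded on bounded sets of feasible initial states and targets, for every stabilizable plant, if and only if the set is locally nonconical. Intersections of polytopes and ellipsoids have this property, and truncated second-order cones in dimension at least three do not. Every semialgebraic set without it admits a stable, controllable plant on which the FG never reaches an admissible target. An explicit second-order example fails from rest. A contractive terminal set restores convergence for all these constraint sets.

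## I. Introduction

Model Predictive Control (MPC) with a terminal constraint can only follow references whose terminal set lies within reach of its horizon. The Feasibility Governor of Skibik, Liao-McPherson, Cunis, Kolmanovsky and Nicotra [1] removes this restriction without changing the controller. At each step it passes on the reference nearest to the target for which the Optimal Control Problem (OCP) has a solution. For polyhedral constraints, [1] proves that this reference arrives in finite time.

Polyhedrality looks like a computational convenience. Linear MPC with a fixed reference converges under general convex constraints, and so does the Command Governor on which the FG is modeled [2]. The extended version of [1] remarks, without proof, that its results hold for every compact convex constraint set with the origin in its interior [3, Remark 4]. Later work obtains convergence from hypotheses on the closed loop. In [4], the state is assumed to follow any reference whose increments vanish. The Path Feasibility Governor [5] assumes a uniformly continuous optimal cost and describes this as known for linear systems with convex constraints.

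Until the target is reached, however, the FG keeps the OCP on the boundary of its feasible set. There a convex value function can be discontinuous [6]. The governor accepts any improvement of the reference, however small, whatever it does to the MPC input. We show that this can happen at every step forever, so the remark in [3] is false for the nominal FG.

We also identify the constraint sets for which convergence is guaranteed. They are the *locally nonconical* (LNC) sets studied by Akemann, Shell and Weaver [7], a notion related to Brown's property (P) in approximation theory [8]. Among compact convex sets with the origin in their interior, and with the terminal ingredients of [1], LNC is necessary and sufficient for convergence to be uniform on bounded sets for every plant. Among semialgebraic ones, it is also necessary and sufficient for every trajectory of every plant to converge.

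The sufficiency proof uses LNC as [7] does, to transport feasible points between nearby problems. The main construction is the converse, which turns any failure of LNC into a plant that stalls the governor. The plant is tailored to the set, and we make no claim about generic plants.

*Notation:* A *convex body* is a compact convex set $\mathcal Y$ with $0\in\operatorname{Int}\mathcal Y$. It defines the norm $\|y\|_{\mathcal Y}=\min\{t\ge0\mid \pm y\in t\mathcal Y\}$. Unmarked norms are Euclidean, and $\|x\|_P^2=x^TPx$.

## II. Problem Setting

The plant is
$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,\qquad z_k=Ex_k+Fu_k,$$
with tracking output $z_k$ and constraint $y_k\in\mathcal Y\subset\mathbb R^{n_y}$.

**Assumption 1.** $(A,B)$ is stabilizable.

**Assumption 2.** Each value $v$ of the tracking output corresponds to exactly one equilibrium $(\bar x_v,\bar u_v)=(G_xv,G_uv)$.

**Assumption 3.** $\mathcal Y$ is a convex body.

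Only Assumption 3 differs from [1]. Fix $\epsilon\in(0,1)$ and put $H=CG_x+DG_u$. For a target $r$, define
$$\mathcal R_\epsilon=\{v\mid Hv\in(1-\epsilon)\mathcal Y\},\qquad r^\star=\arg\min_{v\in\mathcal R_\epsilon}\|v-r\|.$$

**Definition** ([7]). $\mathcal Y$ is *LNC* if, for all $y,y'\in\mathcal Y$ and every sequence $y_n\to y$ in $\mathcal Y$,
$$y_n+\tfrac12(y'-y)\in\mathcal Y\quad\text{for all large }n.$$

The following elementary facts indicate the extent of this class. See [7] for more examples.

**Lemma 1.** *A convex body is LNC if it is strictly convex, if $n_y\le2$, or if it is defined by finitely many inequalities $f\le0$ with $f$ convex and real analytic on $\mathbb R^{n_y}$. It is not LNC if $n_y\ge3$ and it coincides with a translated second-order cone near a boundary point other than the apex.*

*Proof.* Put $\Delta=y'-y$. The condition is trivial unless $\Delta\ne0$ and $[y,y']$ lies in the boundary. This settles strictly convex bodies and $n_y=1$. If $n_y=2$, then near the midpoint $\mathcal Y$ coincides with a supporting half-plane, which contains $y_n+\Delta/2$.

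For an analytic inequality with $f(y+\Delta/2)<0$, use continuity. Otherwise $f$ vanishes on the segment, hence on its whole line. A finite convex function that is constant on a line is constant on each parallel line, so $f(y_n+\Delta/2)=f(y_n)\le0$.

For the cone, take the apex as origin. Let $y$ be the given boundary point, let $y'=(1-t)y$ with $t>0$ small, and let $y_n\to y$ lie on other boundary rays. These rays are extreme, so $y_n-ty/2$ is not in the cone. ∎

## III. Control Strategy

For a horizon $N\ge1$, the MPC law $\kappa(x,v)$ is the first input of the solution to
$$\begin{aligned}\min_\mu\ &\|\xi_N-\bar x_v\|_P^2+\sum_{i=0}^{N-1}\big(\|\xi_i-\bar x_v\|_Q^2+\|\mu_i-\bar u_v\|_R^2\big)\\ \text{s.t. }&\xi_0=x,\quad \xi_{i+1}=A\xi_i+B\mu_i,\quad C\xi_i+D\mu_i\in\mathcal Y,\quad(\xi_N,v)\in\mathcal T.\end{aligned}\tag{1}$$

**Assumption 4.** $Q\succeq0$, $(A,Q)$ is detectable, and $R\succ0$.

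We call a plant and weights satisfying Assumptions 1, 2 and 4 a *design*. As in [1], $P$ is the stabilizing Riccati solution and $K$ is the LQR gain. With $A_K=A-BK$ and $C_K=C-DK$, the terminal set is the tightened maximal admissible set [9],
$$\mathcal T=\{(x,v)\mid v\in\mathcal R_\epsilon,\ Hv+C_KA_K^i(x-\bar x_v)\in\mathcal Y\ \ \forall i\ge0\}.\tag{2}$$
Let $\Gamma_N$ be the set of pairs $(x,v)$ for which (1) is feasible, and let $\mathcal D$ be its projection onto $x$.

We use the standard prestabilized variables [10]. Write $\mu_i=\bar u_v-K(\xi_i-\bar x_v)+c_i$, collect $c=(c_0,\dots,c_{N-1})$, and set $c_i=0$ for $i\ge N$. The predicted errors and outputs are
$$\eta_0=x-\bar x_v,\qquad \eta_{i+1}=A_K\eta_i+Bc_i,\qquad \hat y_i(x,v,c)=Hv+C_K\eta_i+Dc_i.$$
Each $\hat y_i$ is linear, and $\hat y_i\to Hv$ uniformly on bounded sets. The triple $(x,v,c)$ is feasible exactly when $v\in\mathcal R_\epsilon$ and $\hat y_i\in\mathcal Y$ for all $i\ge0$. By the Riccati equation, its cost is
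$$\|\eta_0\|_P^2+\|c\|_*^2,\qquad \|c\|_*^2=\sum_{i=0}^{N-1}\|c_i\|^2_{R+B^TPB}.$$
The shift $\sigma c=(c_1,\dots,c_{N-1},0)$ satisfies $\sigma^N=0$ and
$$\|\sigma c\|_*^2=\|c\|_*^2-\|c_0\|^2_{R+B^TPB}.\tag{3}$$

## IV. The Feasibility Governor

### A. Governor Design

The governor of [1] is
$$g(x,r)=\arg\min_{v\in\mathcal R_\epsilon}\{\|v-r\|^2\mid(x,v)\in\Gamma_N\},$$
and the loop is closed by $v_k=g(x_k,r)$ and $u_k=\kappa(x_k,v_k)$. Since $v_k\in\mathcal R_\epsilon$, using a smaller margin in (2) would give the same closed loop. For $x_0\in\mathcal D$, define the *hand-over time*
$$T(x_0,r)=\inf\{k\mid v_k=r^\star\}\in\mathbb N\cup\{\infty\}.$$

Let $c^k$ be the optimizer at time $k$, and let $e_k=x_k-\bar x_{v_k}$. Then
$$e_{k+1}=A_Ke_k+Bc^k_0-G_x(v_{k+1}-v_k).\tag{4}$$

### B. Properties

Fix a convex body $\mathcal Y$, a horizon $N\ge1$ and $\epsilon\in(0,1)$, and use the terminal set (2). Theorems 1 and 2 show that the following are equivalent.

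1. $\mathcal Y$ is LNC.
2. For every design, $T$ is bounded on bounded sets of pairs $(x_0,r)$ with $x_0\in\mathcal D$.

If $\mathcal Y$ is semialgebraic, they are also equivalent to a third statement.

3. For every design, $T(x_0,r)<\infty$ for all $x_0\in\mathcal D$ and all $r$.

Safety holds for every convex body (Lemma 2). So does finite-time convergence, if (2) is replaced by a contractive set (Theorem 3).

## V. Theoretical Analysis

### A. Safety and Boundedness

The first lemma collects the parts of the analysis in [1] that need only convexity.

**Lemma 2.** *Under Assumptions 1–4, the closed loop from any $x_0\in\mathcal D$ is well defined and satisfies $y_k\in\mathcal Y$ for all $k$. Moreover:*

*(a) $(x_{k+1},v_k,\sigma c^k)$ is feasible, and*
$$\|v_{k+1}-r\|^2+\|v_{k+1}-v_k\|^2\le\|v_k-r\|^2.\tag{5}$$

*(b) There is $\bar\delta>0$, independent of $x_0$ and $r$, such that $\|e_k\|\le\bar\delta$ implies $v_k=r^\star$.*

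*(c) If $T<\infty$, then $v_k=r^\star$ for $k\ge T$ and $x_k\to\bar x_{r^\star}$.*

*Proof.* Let $\mathcal N=\{(v,c)\mid\hat y_i(0,v,c)=0\ \forall i\}$. Adding an element of $\mathcal N$ changes neither the outputs nor their limit $Hv$. On $\mathcal N^\perp$, the function $\sup_i\|\hat y_i(0,v,c)\|$ is a norm. Since $\mathcal Y$ is bounded, the feasible pairs $(v,c)$ at a state $x$ form a set
$$\mathcal N+\mathcal C(x),\tag{6}$$
where $\mathcal C(x)$ is compact and convex, and its elements have norm at most a constant times $1+\|x\|$. The set (6) and its projection onto $v$ are closed and convex. Hence the FG and the MPC have unique solutions whenever they are feasible.

Shifting the predicted outputs proves that $(x_{k+1},v_k,\sigma c^k)$ is feasible, which gives recursive feasibility and safety. The point $v_{k+1}$ is the projection of $r$ onto a convex set containing $v_k$, and (5) follows.

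Choose $\bar\delta$ so that $C_KA_K^i\eta\in\epsilon\mathcal Y$ for all $i$ and all $\|\eta\|\le2\bar\delta$. If $\|e_k\|\le\bar\delta$, then $(x_k,v,0)$ is feasible for all $v\in\mathcal R_\epsilon$ near $v_k$. Thus $v_k$ is a local, hence global, minimizer of $\|v-r\|$ on $\mathcal R_\epsilon$. This proves (b).

After time $T$ the reference is constant by (5), so $\|c^{k+1}\|_*\le\|\sigma c^k\|_*$. Then $c_0^k\to0$ by (3), and $e_k\to0$ by (4). ∎

We have not assumed that the constraints bound the state or the input, so boundedness needs an argument.

**Lemma 3.** *Under Assumptions 1–4, for each $\rho>0$ there is a bounded set containing $(x_k,v_k,c^k)$ for all $k$, whenever $x_0\in\mathcal D$ and $\|x_0\|,\|r\|\le\rho$.*

*Proof.* All bounds below are uniform over these data. By (6), $v_0$ is bounded, and by (5) so is every $v_k$.

Let $\Pi$ be the orthogonal projector, for the norm $\|\cdot\|_*$, with kernel $\{c\mid(0,c)\in\mathcal N\}$. Optimality gives $c^k=\Pi c^k$. Also, $\|\Pi c\|_*$ is at most a constant times $\sup_i\|\hat y_i(0,0,c)\|$. It follows that $c^0$ is bounded. Subtracting the outputs of the feasible triples $(x_{k+1},v_{k+1},c^{k+1})$ and $(x_{k+1},v_k,\sigma c^k)$ shows that
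$$c^{k+1}-\Pi\sigma c^k=\Pi(c^{k+1}-\sigma c^k)$$
is bounded too.

Both $\Pi$ and $\sigma$ are nonexpansive. If $(\Pi\sigma)^N$ preserves the norm of $c$, then none of the $N$ projections moves its argument. In that case $(\Pi\sigma)^Nc=\sigma^Nc=0$, so $c=0$. Hence $(\Pi\sigma)^N$ is a strict contraction, and $c^k$ is bounded. Finally, (4) bounds $e_k$ because $A_K$ is Schur. ∎

### B. Convergence on Locally Nonconical Sets

**Theorem 1 (Uniform Finite-time Convergence).** *Let Assumptions 1–4 hold with terminal set (2), and let $\mathcal Y$ be LNC. Then, for every $\rho>0$,*
$$\sup\{T(x_0,r)\mid x_0\in\mathcal D,\ \|x_0\|\le\rho,\ \|r\|\le\rho\}<\infty.$$
*For each $r$, the equilibrium $\bar x_{r^\star}$ is asymptotically stable with region of attraction $\mathcal D$.*

*Proof.* Suppose that for each $n$ some such trajectory has $T>n^2$. By (5) and Lemma 3, $\sum_k\|v_{k+1}-v_k\|^2\le\gamma$ for a constant $\gamma$ independent of $n$. Split the first $n^2$ increments into $n$ blocks of length $n$, and restart the clock at a block whose sum is at most $\gamma/n$. This gives segments $(x_k^n,v_k^n,c^{k,n})$, $0\le k\le n$, which precede hand-over.

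By Lemma 3 and a diagonal argument, we may assume that these converge for each $k$ to $(x_k,v,c^k)$, where $v$ does not depend on $k$. Feasibility is a closed condition, so $(x_{k+1},v,c^{k+1})$ and $(x_{k+1},v,\sigma c^k)$ are both feasible.

Fix $k$ and let $\Delta=\frac12(\sigma c^k-c^{k+1})$. For each $i$, apply the LNC property to
$$y=\hat y_i(x_{k+1},v,c^{k+1}),\quad y'=\hat y_i(x_{k+1},v,\sigma c^k),\quad y_n=\hat y_i(x^n_{k+1},v^n_{k+1},c^{k+1,n}).$$
By linearity, for all large $n$,
$$\hat y_i(x^n_{k+1},v^n_{k+1},c^{k+1,n}+\Delta)\in\mathcal Y.\tag{7}$$
The arguments in (7) are bounded and $Hv^n_{k+1}\in(1-\epsilon)\mathcal Y$. Therefore (7) holds automatically for all $i$ beyond an index independent of $n$. So for large $n$ it holds for all $i$ at once.

Optimality now gives $\|c^{k+1,n}\|_*\le\|c^{k+1,n}+\Delta\|_*$. In the limit,
$$\|c^{k+1}\|_*\le\tfrac12\|c^{k+1}\|_*+\tfrac12\|\sigma c^k\|_*,$$
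that is, $\|c^{k+1}\|_*\le\|\sigma c^k\|_*$. By (3), $c^k_0\to0$. The limit of (4) then yields $x_k\to\bar x_v$.

Hence $\|x_k^n-\bar x_{v_k^n}\|<\bar\delta$ for some fixed $k$ and all large $n$. By Lemma 2(b), hand-over occurs within those segments, a contradiction.

Attractivity follows from Lemma 2(c). Near $\bar x_{r^\star}$ the closed loop is the LQR loop, which gives stability. ∎

### C. Failure on All Other Convex Bodies

If LNC fails, the boundary contains a segment such that arbitrarily small displacements make one direction along it strictly preferable. The next lemma makes this precise.

**Lemma 4.** *Let the convex body $\mathcal Y$ not be LNC. There exist vectors $h,d$ and a linear functional $\ell$ such that, with*
$$\phi(b,p)=\max\{s\mid sh+bd+p\in\mathcal Y\}\qquad(\max\emptyset=-\infty),$$
*the following hold.*

*(a) $\ell\le1$ on $\mathcal Y$, $\ell(h)=1$, $\ell(d)=0$, and $\|d\|_{\mathcal Y}\le(1-\epsilon)/8$.*

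*(b) $sh+bd+p\in\mathcal Y$ whenever $|b|\le2$ and $\frac12\le s\le1-\|p\|_{\mathcal Y}$. Consequently, $|\phi(b,p)-1|\le\|p\|_{\mathcal Y}$ when $|b|\le2$ and $\|p\|_{\mathcal Y}\le\frac12$.*

*(c) The set $U=\{p\mid\|p\|_{\mathcal Y}<\frac12,\ \phi(-\frac32,p)>\phi(-1,p)\}$ is open, and $0\in\overline U\setminus U$.*

*(d) If $p\in U$, $|b|\le1$ and $b'>b$, then $\phi(b',p)<\phi(b,p)$.*

*Proof.* Choose $y,y'$ and $y_n\to y$ in $\mathcal Y$ such that $y_n+\Delta/2\notin\mathcal Y$ for all $n$, where $\Delta=y'-y$. The midpoint $y+\Delta/2$ is a boundary point. Let $\ell$ be a supporting functional there, normalized to have value $1$. Then $\ell=1$ on $[y,y']$.

Put $h=y+\frac34\Delta$ and $d=t\Delta$, with $t\in(0,\frac1{16}]$ small enough for (a). Define $b_1=-\frac3{4t}$ and $b_2=-\frac1{4t}$, so that $b_1<b_2\le-4$.

If $b_2\le b\le2$ and $s\ge\frac12$, then $h+(b/s)d\in[y,y']$. Therefore
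$$sh+bd+p\in(s+\|p\|_{\mathcal Y})\mathcal Y.\tag{8}$$
This gives the inclusion and the lower bound in (b). The upper bound follows from $\phi(b,p)\le1-\ell(p)$ and $|\ell(p)|\le\|p\|_{\mathcal Y}$.

The function $\phi$ is concave and is finite on $\{|b|<2,\ \|p\|_{\mathcal Y}<\frac12\}$. It is therefore continuous there, so $U$ is open. By (b), $0\notin U$.

Let $p_n=y_n-y$. Since $h+b_1d+p_n=y_n$, we have $\phi(b_1,p_n)\ge1$. For large $n$, the interval $\{s\mid sh+b_2d+p_n\in\mathcal Y\}$ contains $\frac12$ by (8). It does not contain $1$, because $h+b_2d+p_n=y_n+\Delta/2$. Thus $\phi(b_2,p_n)<\phi(b_1,p_n)$.

A concave function that has decreased between two points is strictly decreasing to their right, for as long as it is finite. Hence $p_n\in U$ for large $n$, which proves (c). The same fact proves (d). ∎

We now build a plant in which any increase of one input beyond a tiny amount forces a slightly worse reference. Let $S\in\mathbb R^{m\times m}$ be Schur and let $M\in\mathbb R^{n_y\times m}$. With input $u=(a,w)\in\mathbb R\times\mathbb R^m$ and $z=u$, set
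$$\begin{aligned}\omega_{k+1}&=S\omega_k+(I-S)w_{k-2N},\\ y_k&=(a_k-a_{k-N-1})h+a_{k-N}d+M\omega_k.\end{aligned}\tag{9}$$
The state consists of $\omega_k$, the last $N+1$ values of $a$, and the last $2N$ values of $w$. The plant is stable, and it is controllable because $I-S$ is invertible.

Take $R=I$, and let $Q$ be the identity on the stored inputs and zero on $\omega$. This is a design. Its infinite-horizon cost is a constant plus $\sum_k\big((N+2)a_k^2+(2N+1)\|w_k\|^2\big)$. Hence $K=0$ and $R+B^TPB$ is diagonal. We write references as $v=(\nu,\nu')$, so that $Hv=\nu d+M\nu'$.

Fix $\tau\in(0,\frac14]$ with $\tau(2\|h\|_{\mathcal Y}+\|d\|_{\mathcal Y})\le\frac12$.

**Lemma 5.** *Let $x_0$ have all stored values of $a$ equal to $0$ and all stored values of $w$ equal to some $w^\circ$. Let $p_j$ be the value of $M\omega_j$ under the constant input $w\equiv w^\circ$. Suppose that $p_j\in U$ and $\|p_j\|_{\mathcal Y}\le\delta_j$ for all $j$, where $\delta_j$ is nonincreasing and $\delta_0\le(1-\epsilon)/6$.*

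*Then $x_0\in\mathcal D$ and $r=(2,w^\circ)\in\mathcal R_\epsilon$. For every $k$ with $2\sum_{j=0}^k\delta_j\le\tau$, the closed loop satisfies*
$$\nu_k<2,\qquad w_k=w^\circ,\qquad |a_k-a_{k-1}|\le2\delta_k.$$

*Proof.* Since $Mw^\circ=\lim p_j$, Lemma 4(a) gives
$$(\nu,w^\circ)\in\mathcal R_\epsilon\quad\text{and}\quad\nu d+p_j\in\mathcal Y\qquad\text{for }|\nu|\le4,\ j\ge0.\tag{10}$$
In particular, $r\in\mathcal R_\epsilon$, and the constant input $(0,w^\circ)$ shows that $x_0\in\mathcal D$.

Assume that the claim holds before time $k$. Put $\delta=\delta_k$, $\alpha=a_{k-1}$ and $b=\alpha+2\delta$. Then $b$ and all past values of $a$ lie in $[-\tau,\tau]$.

Write $\mu_0,\dots,\mu_{N-1}$ for the planned values of $a$, and set $\mu_{-1}=\alpha$ and $\mu_N=\nu$. The constraints at prediction steps $0,\dots,2N$ are
$$(\mu_i-a_{k+i-N-1})h+a_{k+i-N}d+p_{k+i}\in\mathcal Y,\qquad0\le i<N,\tag{11}$$
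$$(\nu-\mu_{i-1})h+\mu_id+p_{k+N+i}\in\mathcal Y,\qquad0\le i\le N.\tag{12}$$
Because of the delay in (9), they involve neither $\nu'$ nor the planned values of $w$. All later predicted outputs have the form $\nu d+M\omega$.

*A feasible candidate.* Take $\mu_0=\dots=\mu_{N-1}=b$, $w\equiv w^\circ$, and the reference $(\hat\nu,w^\circ)$ with
$$\hat\nu=\alpha+\phi(b,p_{k+N}).$$
By Lemma 4(b), $|\hat\nu-\alpha-1|\le\delta$, so $0<\hat\nu<2$. The vectors in (11) have $\mathcal Y$-norm at most $\frac12+\delta$. Constraint (12) holds for $i=0$ by the definition of $\phi$. It holds for $i\ge1$ by Lemma 4(b), since
$$\tfrac12\le1-3\delta\le\hat\nu-b\le1-\delta.$$
The remaining constraints follow from (10).

*The input $w$.* Comparison with the candidate gives $\|v_k-r\|\le2-\hat\nu$, so $\hat\nu\le\nu_k\le4$. By (10), the optimal plan stays feasible when $\nu'_k$ and all planned values of $w$ are replaced by $w^\circ$. Optimality of the FG forces $\nu_k'=w^\circ$. Since $R+B^TPB$ is diagonal, optimality of the MPC then forces $w_k=w^\circ$.

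*The input $a$.* Applying $\ell$ to (12) for the optimal plan gives $\nu_k\le\mu_{i-1}+1+\delta$. The case $i=0$ shows that $\nu_k<2$. The case $i=1$ shows that
$$\mu_0\ge\hat\nu-1-\delta\ge\alpha-2\delta.$$
Constraint (12) with $i=0$ also gives
$$\phi(\mu_0,p_{k+N})\ge\nu_k-\alpha\ge\phi(b,p_{k+N}).$$
By Lemma 4(d), $\mu_0\le b=\alpha+2\delta$. Since $a_k=\mu_0$, the induction is complete. ∎

**Theorem 2 (Failure).** *Let $\mathcal Y$ be a convex body that is not LNC. Fix any $N\ge1$ and $\epsilon\in(0,1)$, and use the terminal set (2).*

*(a) There exist a design with a stable, controllable plant and bounded sequences $r_0^n,r^n\in\mathcal R_\epsilon$ such that $T(\bar x_{r_0^n},r^n)\to\infty$.*

*(b) If $\mathcal Y$ is semialgebraic, there exist a design with a stable, controllable plant, a state $x_0\in\mathcal D$ and a target $r\in\mathcal R_\epsilon$ such that $T(x_0,r)=\infty$ and $\|z_k-r\|\ge1$ for all $k$.*

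*Proof.* (a) In (9), take $m=n_y$, $S=0$ and $M=I$. Choose a small $p\in U$ and set $\omega_0=w^\circ=p$. The initial state of Lemma 5 is then the equilibrium for $(0,p)$, and $p_j=p$ for all $j$. With $\delta_j=\|p\|_{\mathcal Y}$, the lemma gives
$$T\big(\bar x_{(0,p)},(2,p)\big)\ge\left\lfloor\frac{\tau}{2\|p\|_{\mathcal Y}}\right\rfloor.$$
Let $p\to0$ in $U$.

(b) The set $U$ is semialgebraic by the Tarski–Seidenberg theorem. The Nash curve selection lemma [11, Prop. 8.1.13] gives an analytic semialgebraic curve $\pi$ on $(-1,1)$ with $\pi(0)=0$ and $\pi(s)\in U$ for $s>0$.

Since $U$ is open, the distance from $\pi(s)$ to its complement is a positive semialgebraic function of $s>0$. Every such function is at least $s^m$ near $0$, for some integer $m\ge1$ [11, Prop. 2.6.1]. The Taylor polynomial of $\pi$ of degree $m$ has the form
$$\pi_m(s)=M(s,s^2,\dots,s^m)^T.$$
Its error is $O(s^{m+1})$, so $\pi_m(s)\in U$ for all small $s>0$.

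Use this $M$ in (9), with $S=\operatorname{diag}(2^{-1},\dots,2^{-m})$, $w^\circ=0$ and $\omega_0=(s,\dots,s^m)$. Then $p_j=\pi_m(2^{-j}s)\in U$, and we may take $\delta_j=\gamma s2^{-j}$ with $\gamma$ independent of $s$. For $s$ small enough, Lemma 5 applies at every time. Hence $\nu_k<2$ and $|a_k|\le\tau$ for all $k$, while the target is $(2,0)$. ∎

**Remark 1.** The transfers in Theorem 2 are easy for the plant. Keep $w=w^\circ$, hold $a$ at $\frac12$, $1$ and $\frac32$ for $N+1$ steps each, and then at $2$. By Lemma 4(b) and (10), this input is admissible. The ungoverned OCP with horizon $3N+3$ is therefore feasible at time $0$.

### D. A Contractive Terminal Set

The failure disappears if the terminal set gains slack at every step. Contractive sets serve this purpose for reference governors in [12], and the idea carries over. Choose $\lambda<1$ larger than the spectral radius of $A_K$, and define
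$$\mathcal T_\lambda=\{(x,v)\mid v\in\mathcal R_\epsilon,\ Hv+\lambda^{-i}C_KA_K^i(x-\bar x_v)\in\mathcal Y\ \ \forall i\ge0\}.$$
Choose $\beta>0$ such that $\|(H-\lambda^{-i}C_KA_K^iG_x)v\|_{\mathcal Y}\le\beta\|v\|$ for all $i$ and $v$.

**Theorem 3 (Arbitrary Convex Bodies).** *Let Assumptions 1–4 hold and use $\mathcal T_\lambda$ in (1). From every feasible initial state the constraints are satisfied, $x_k\to\bar x_{r^\star}$, and*
$$T(x_0,r)\le\left\lceil\frac{2\beta\|v_0-r\|}{(1-\lambda)\epsilon}\right\rceil.$$

*Proof.* The optimizers exist by the argument for (6), applied to the scaled terminal outputs. Let $\xi$ be the terminal state planned at time $k$, and put $v=v_k$ and $\eta=\xi-\bar x_v$. One LQR step from $\xi$ is admissible and leads to $\xi^+=\bar x_v+A_K\eta$. For every $i\ge0$,
$$Hv+\lambda^{-i}C_KA_K^{i+1}\eta=(1-\lambda)Hv+\lambda\big(Hv+\lambda^{-i-1}C_KA_K^{i+1}\eta\big)\in\big(1-(1-\lambda)\epsilon\big)\mathcal Y.$$
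Put $s=(1-\lambda)\epsilon/\beta$. Then $(\xi^+,v')\in\mathcal T_\lambda$ for every $v'\in\mathcal R_\epsilon$ with $\|v'-v_k\|\le s$. Every such $v'$ is thus feasible at time $k+1$.

Let $W_k=(\|v_k-r\|^2-\|r^\star-r\|^2)^{1/2}$. The projection inequality gives $W_k\ge\|v_k-r^\star\|$. If $W_k\le s$, then $v_{k+1}=r^\star$. Otherwise $v_k+(s/W_k)(r^\star-v_k)$ is feasible, and convexity gives
$$W_{k+1}^2\le(1-s/W_k)W_k^2\le(W_k-s/2)^2.$$
The bound on $T$ follows from $W_0\le\|v_0-r\|$. Convergence of the state follows as in Lemma 2(c). ∎

## VI. Example

The plant (9) has delays longer than the horizon, and Theorem 2(b) uses a special initial state. The following example needs neither. Let $u$ be scalar and
$$x_k=(u_{k-1},u_{k-2}),\qquad y_k=(u_k,u_{k-1},u_{k-2}),\qquad z_k=u_k.$$
Take $Q=I$ and $R=1$, so that $K=0$. Choose a target $r>1$ and a number $L\ge r/(1-\epsilon)$, and define
$$\mathcal Y_L=\{y\in[-L,L]^3\mid y_1\le1+y_3-\theta(y_2,y_3)\},\qquad\theta(b,a)=\frac{\min(a,0)^2}{L+1-b}.$$
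This convex body can be described by linear inequalities and one second-order cone constraint, using one slack variable. Note that $[0,r]\subset\mathcal R_\epsilon$.

**Theorem 4.** *Let $N=2q-1$ for an integer $1\le q<r$, and use the terminal set (2). Every $x_0\in(-\frac14,0)^2$ belongs to $\mathcal D$, and its trajectory satisfies $v_k<q$ and $z_k<0$ for all $k$.*

These initial states form an open set that includes strictly admissible equilibria. By increasing $r$ and $L$, one obtains arbitrarily long odd horizons.

*Proof.* Suppose that $x_k\in(-\frac12,0)^2$. Extend a plan by $\mu_{-2}=u_{k-2}$, $\mu_{-1}=\alpha:=u_{k-1}$, and $\mu_j=v$ for $j\ge N$. It is feasible exactly when $v\in\mathcal R_\epsilon$, all $|\mu_j|\le L$, and
$$\mu_j\le1+\mu_{j-2}-\theta(\mu_{j-1},\mu_{j-2}),\qquad j\ge0.\tag{13}$$
On the box, $0\le\theta(b,a)\le a^2$.

Put $b=\alpha+\alpha^2\in(\alpha,0)$, and consider the plan
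$$\mu_0=b,\qquad\mu_{2i-1}=\mu_{2i}=i+\alpha-\theta(b,\alpha)\quad(1\le i\le q),$$
whose reference is $\hat v=q+\alpha-\theta(b,\alpha)\in(0,q)$. It lies in the box, and it satisfies (13):

- For $j=0$, the right side is positive and $\mu_0<0$.
- For $j=1$, equality holds.
- For $j=2$, we have $\mu_2\le1+\alpha=1+b-\alpha^2\le1+b-b^2$.
- For $j\ge3$, the term $\theta$ vanishes because $\mu_{j-2}>0$, and $\mu_j-\mu_{j-2}\le1$.

Now take any feasible plan. Summing (13) over $j=1,3,\dots,N$, and separately over $j=2,4,\dots,N+1$, gives
$$v\le q+\alpha-\theta(\mu_0,\alpha),\qquad v\le q+\mu_0.\tag{14}$$
All feasible references are below $q<r$, so the FG selects the largest one. Thus $\hat v\le v_k<q$, and (14) yields $\theta(u_k,\alpha)\le\theta(b,\alpha)$. Since $\alpha<0$, the function $\theta(\cdot,\alpha)$ is strictly increasing. Hence $u_k\le b<0$.

The previous reference remains feasible, so the references are nondecreasing. The second inequality in (14) then gives
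$$u_k\ge v_0-q\ge u_{-1}-u_{-1}^2>-\tfrac12.$$
Therefore $x_{k+1}\in(-\frac12,0)^2$, and the claim follows by induction. ∎

The underlying discontinuity is easy to see for $N=1$. Let $x=(\alpha,\alpha)$ with $\alpha\uparrow0$. The bounds above give $g(x,r)\to1$ and $\kappa(x,g(x,r))\to0$. At the limit point $(0,1)$, however, the unconstrained minimizer $\mu_0=1$ is feasible. Both the MPC law and its optimal cost are therefore discontinuous on $\Gamma_1$.

Replacing $\mathcal Y_L$ by a polytope returns to the setting of [1]. Accurate approximations still make the governor arbitrarily slow.

**Corollary 1.** *In Theorem 4, replace $\mathcal Y_L$ by polytopes $\mathcal Y^n$ with $(1-\frac1n)\mathcal Y_L\subseteq\mathcal Y^n\subseteq\mathcal Y_L$, keeping all other data fixed. The hand-over times are finite for large $n$ and tend to infinity.*

*Proof.* At any state in $(-\frac12,0)^2$, the plan $(v,\mu)=(0,0)$ has all its outputs in $\operatorname{Int}\mathcal Y_L$. So $x_0$ is feasible for large $n$, and Theorem 1 gives finiteness.

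Suppose that the hand-over times are at most $m$ along a subsequence. Pass to a further subsequence along which the states, references and plans at times $0,\dots,m$ converge. The limit plans are feasible for $\mathcal Y_L$.

Suppose that a limit state $x_k$ lies in $(-\frac12,0)^2$, and let $(v,\mu)$ be feasible there. For $0<t<1$, the plan $(tv,t\mu)$ satisfies the finitely many distinct constraints strictly. It is therefore feasible for $\mathcal Y^n$ at $x_k^n$ when $n$ is large. Letting $n\to\infty$ and then $t\to1$ shows that the limit reference is $g(x_k,r)$.

The proof of Theorem 4 uses only feasibility of the applied plan, and not its cost. It thus applies inductively to the limit and gives $v_m<q$. But $v_m^n$ is the projection of $r$ onto the admissible references for $\mathcal Y^n$, and these projections tend to $r>q$. This is a contradiction. ∎

## VII. Conclusions

With the terminal ingredients of [1], the Feasibility Governor is safe on every convex body. It converges uniformly on bounded sets for every design exactly when the body is locally nonconical. On every other semialgebraic body, some plant stalls it permanently. In a second-order example, polyhedral approximation turns the stall into an arbitrarily long delay. A contractive terminal set removes the obstruction and gives an explicit time bound. We do not know whether a permanent stall can be produced on every non-LNC body that is not semialgebraic, or whether generic plants avoid it.
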